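# Client Selection with Local Updates: Tight Lower Bounds and Instance-Optimal Selection Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round of federated averaging, a few selected clients take $\tau$ local steps. Power-of-Choice polls $d$ random candidates and activates the $m$ with the highest loss, and its analysis suggests that this speeds up convergence. However, that analysis compares upper bounds. In this paper, we compare the rounds that different strategies actually need on the same instance, in the favorable case where all clients share a minimizer.

For $\tau=1$, Power-of-Choice is within a constant factor of the best strategy on every instance. With local steps it can be *slower than random selection*, even when its selection skew is nearly maximal. For $m=1$ and many clients, the worst-case slowdown is $\Theta(\tau^{1-1/d})$.

More generally, with many clients, every strategy that evaluates each candidate's loss and gradient at $q$ points needs, on some instance, $\Omega(\min\{1+\tau/q^2,\ d/m\})$ times the optimal number of rounds. We propose a strategy that matches this bound and is instance-optimal at $q=\lceil\sqrt\tau\rceil$. The upper bounds hold with absolute constants on a class containing all quadratics and our hard instances. They lose at most $(1+\ln\tau)^2$ on general smooth strongly convex objectives.

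## 1 Introduction

Federated learning trains a model on data that remain on many client devices. Federated averaging (FedAvg) [1] saves communication in two ways: only a few clients take part in each round, and each takes $\tau$ local steps before reporting back. We study how the second device limits what can be gained by choosing the clients well.

**Biased Client Selection.** Cho, Wang and Joshi [2] bound the error of FedAvg under biased selection by a vanishing term plus a solution bias. The vanishing term improves with the *selection skew* $\bar\rho$, which does not depend on $\tau$. They conclude that favoring high-loss clients accelerates convergence, and propose Power-of-Choice. For $\tau=1$ this is the ordered SGD of Kawaguchi and Lu [3].

Later work estimates the losses by bandit methods [4], proves further upper bounds for biased selection [5, 6], and minimizes the one-round variance of unbiased sampling [7]. Minimax complexity under interpolation is studied in [8]. To our knowledge, none of this work determines how far a selection strategy can be from the best one on a given instance.

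The closest results concern Kaczmarz methods, where Power-of-Choice corresponds to the sampling Kaczmarz–Motzkin rule [9]. Nutini et al. [10] show that the guarantees for maximum-residual and uniform selection are incomparable, and that the guarantee for maximum-distance selection dominates both. Gower et al. [11] extend the maximum-distance rule to block projections. Tsipory et al. [12] compare it with the best single-pass ordering of tasks of corank one, and show that single-pass greedy orderings can fail in general. These works treat exact projections. They do not give the dependence on the number of local steps, or lower bounds on the information needed to select well.

**Our Contributions.** We measure a strategy by its *competitive ratio*: the largest factor by which its round complexity exceeds that of the best strategy for the same instance. We determine this ratio up to absolute constants in the following cases. The table takes $m=1$ and sufficiently many clients, and the theorems cover every $m$.

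| Strategy | Competitive ratio |
|---|---|
| Random selection | $d$ |
| Power-of-Choice | $\min\{\tau,\ d\,\tau^{1-1/d}\}$ |
| Best strategy with $q$ loss and gradient evaluations per candidate | $\min\{1+\tau/q^2,\ d\}$ |

The lower bound in the last row allows arbitrary query points, memory and randomization. We also show that the worst-case slowdown of Power-of-Choice relative to random selection is $\Theta(\tau^{1-1/d})$, and that a large selection skew does not prevent it.

## 2 Problem Formulation

There are $K$ clients with equal data fractions, and the objective is $F=\frac1K\sum_{k=1}^K F_k$. We call $(F_1,\dots,F_K)$, together with a learning rate $\eta$, an *instance*. Its dimension is unrestricted. Throughout, $1\le m<d\le K$.

**Federated Averaging with a Candidate Set.** In round $r$, a set $\mathcal A_r$ of $d$ candidates is drawn uniformly without replacement, independently of the past. The server chooses an active set $\mathcal S_r\subset\mathcal A_r$ of size $m$. Each active client takes $\tau$ exact gradient steps, and the results are averaged:
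$$
w_{r+1}=\frac1m\sum_{k\in\mathcal S_r}T_k(w_r),\qquad T_k=(\mathrm{id}-\eta\nabla F_k)^{\circ\tau}.
$$

**Client Selection Strategy.** A *strategy* is any rule for choosing $\mathcal S_r$. It may be randomized, remember the past and know the whole instance. Random selection $\pi_{\rm rand}$ takes a uniformly random subset. Power-of-Choice $\pi_{\rm pow}$ takes the $m$ candidates with the largest $F_k(w_r)$, breaking ties at random.

A *$q$-probe strategy* does not know the objectives. Before choosing $\mathcal S_r$, it may obtain $(F_k(u),\nabla F_k(u))$ from each candidate at up to $q$ points $u$, chosen adaptively and without restriction. It may also learn the entire objective of any client that has been active. Power-of-Choice, its stale-loss variant in [2], and selection among the candidates by gradient norm are all 1-probe strategies.

A toy example shows why the loss can mislead. Let $K=d=3$, $m=\eta=1$, $\tau\ge3$ and $\sin^2\theta=1/\tau$. Take the convex objectives
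$$
F_\pm(x,y)=\tfrac12(y\cos\theta\mp x\sin\theta)^2,\qquad F_0(x,y)=\tfrac1{4\tau}(x^2+y^2).
$$
Away from the origin, $\frac12(F_++F_-)>F_0$, so Power-of-Choice never selects client 0. It alternates projections onto two nearly parallel lines, and after the first round the distance to the optimum shrinks by $1-2/\tau$ per round. Random selection picks client 0 in a third of the rounds, and each such round multiplies the distance by at most $e^{-1/2}$.

## 3 Convergence Analysis

### 3.1 Assumptions and Definitions

**Assumption 3.1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex for some $\mu>0$, and $\eta\le1/L$.

**Assumption 3.2.** The clients have a common minimizer $w^*$, and $F_k(w^*)=0$ for all $k$.

In the notation of [2], we have $\Gamma=0$ and $\sigma=0$. No strategy has a solution bias, so speed can be compared on its own. Ranking by loss is also the same as ranking by $F_k-F_k^*$, the quantity favored by the theory in [2]. Since $\|w_r-w^*\|$ never increases, gradients are bounded along every run.

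**Definition 3.1 (Round Complexity).** $R(\pi)$ is the smallest $r$ such that
$$\mathbb E\|w_r-w^*\|^2\le\tfrac14\|w_0-w^*\|^2\quad\text{for every initial model }w_0 .$$
We write $R^*$ for the minimum of $R(\pi)$ over all strategies.

If $\pi$ has no memory, then $jR(\pi)$ rounds reduce the expected squared distance by a factor of at least $4^j$.

**Definition 3.2 (Regularity and Competitive Ratio).** Let $\beta\ge1$ be the smallest number such that, for all $k$ and $w$,
$$
\|w-T_k(w)\|^2\le\beta\left(\|w-w^*\|^2-\|T_k(w)-w^*\|^2\right).
$$
An instance is *regular* if $\beta\le2$. The *competitive ratio* of $\pi$ is the supremum of $R(\pi)/R^*$ over regular instances with the given $K,d,m,\tau$.

Lemma A.1 shows that $\beta=1$ for quadratics and that $\beta\le1+\ln\tau$ always.

**Definition 3.3 (Rank Penalty).** Let $X_i$ be the number of candidates among $i$ fixed clients. Set
$$\Phi(i/K)=\tfrac1m\,\mathbb E\,(X_i-d+m)_+$$
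and interpolate linearly on $[0,1]$. Define $s$ and the *rank penalty* $\Lambda$ by
$$
\Phi(s)=\frac1{2\tau},\qquad \Lambda=2\tau s .
$$

Under $\pi_{\rm pow}$, $\Phi(i/K)$ is the expected fraction of active clients that come from the $i$ lowest losses. A client's chance of being active is nondecreasing in its rank and is at most $d/K$. Hence $\Phi$ is convex, has slope at most $d/m$, and satisfies $\Phi(t)\le t$. In particular, $1\le\Lambda\le2\tau$.

For $m=1$ we have $\Phi(i/K)=\binom id/\binom Kd$, so
$$\Lambda\to(2\tau)^{1-1/d}\quad\text{as }K\to\infty .$$
For general $m$, put $\nu=d-m+1$. The limit of $\Phi(t)$ lies between $t^\nu/m$ and $\binom d\nu t^\nu$, so for fixed $d$ the limit of $\Lambda$ has order $\tau^{1-1/\nu}$.

Finally, the selection skew of [2] is
$$
\bar\rho=\inf_{w,w'\ne w^*}\frac{\mathbb E\big[\frac1m\sum_{k\in\mathcal S(w)}F_k(w')\big]}{F(w')},
$$
where $\mathcal S(w)$ is the active set of $\pi_{\rm pow}$ at $w$. We exclude $w^*$, where all losses vanish. Since each client is active with probability at most $d/K$, we always have $\bar\rho\le d/m$.

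### 3.2 Main Results

Below, $c>0$ denotes an absolute constant. Every instance satisfies Assumptions 3.1 and 3.2.

**Theorem 3.1 (Instance-wise Comparisons).** *On every instance, with $C=288\beta^2$,*
$$
R(\pi_{\rm rand})\le C\,\frac dm\,R^*,\qquad
R(\pi_{\rm pow})\le3C\Lambda\,R(\pi_{\rm rand}),\qquad
R(\pi_{\rm pow})\le C\min\Big\{2\tau,\ \frac{3\Lambda d}m\Big\}R^* .
$$

All three bounds are attained, up to constants, by quadratics.

**Theorem 3.2 (Tightness and Slowdown).** *Suppose $sK\ge2$, which holds if $d\ge m+2$ or $K\ge4\tau$.*

*(a) There is a quadratic instance with $\eta=1/(4L)$ on which*
$$
R(\pi_{\rm pow})\ge c\,\Lambda\,R(\pi_{\rm rand})\quad\text{and}\quad R(\pi_{\rm pow})\ge c\min\{\tau,\ \Lambda d/m\}\,R^* .
$$
*Moreover, for some $w_0\neq w^*$, every learning-rate schedule in $(0,1/L]$ and every $r\ge1$, Power-of-Choice satisfies*
$$\mathbb E\|w_r-w^*\|^2\ge(1-11/\tau)_+^{2r}\,\|w_0-w^*\|^2 .$$

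*(b) For every $\rho<d/m$ there are $c'>0$ and $K_0$, depending only on $d,m,\rho$, with the following property. For $K\ge K_0$, some quadratic instance has $\bar\rho\ge\rho$ and $R(\pi_{\rm pow})\ge c'\Lambda R(\pi_{\rm rand})$.*

*(c) There is a quadratic instance on which $R(\pi_{\rm rand})\ge c\,(d/m)\,R(\pi_{\rm pow})$.*

The next theorem applies to every way of using losses and gradients.

**Theorem 3.3 (Lower Bound for All Probing Strategies).** *Let $K\ge d^3$ and $q\ge1$. For every $q$-probe strategy $\pi$ there is a regular instance with $\eta=1/(4L)$ on which*
$$
R(\pi)\ \ge\ c\,\min\Big\{1+\frac\tau{q^2},\ \frac dm\Big\}\,R^* .
$$

The proofs are in Appendices B to D.

**One Local Step.** For $\tau=1$ we have $\beta=1$, so $R(\pi_{\rm pow})\le576R^*$ on every instance. Even a strategy that knows all the objectives and plans ahead gains only a constant factor over Power-of-Choice.

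**Large Skew and Slower Convergence.** With local steps, Power-of-Choice ranges from $\Theta(d/m)$ times faster than random selection to $\Theta(\Lambda)$ times slower. Two candidates already allow a slowdown of order $\sqrt\tau$. This does not contradict the upper bounds in [2]. It shows that faster convergence cannot be inferred from a larger $\bar\rho$, even one arbitrarily close to its maximum.

The slowdown also occurs under the decaying schedule $\eta_t=1/(\mu t+4L)$ of [2]. That schedule stays within a factor of two of $1/(4L)$ for $4L/\mu$ iterations, and $\mu$ can be arbitrarily small in our examples.

**Limits of Losses and Gradients.** Take $q=1$ and $\tau\ge d/m$ in Theorem 3.3. No rule based on the candidates' current losses and gradients then improves on the competitive ratio of random selection by more than a constant factor. A competitive ratio bounded independently of $d/m$ requires $q=\Omega(\sqrt\tau)$.

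## 4 Proposed Probe-$d$ Client Selection Strategy

The proof of Theorem 3.1 shows that the right score for a client is the scaled Moreau envelope
$$
M_k(w)=\min_u G_k(u;w),\qquad G_k(u;w)=2\tau\eta F_k(u)+\|u-w\|^2 .
$$
It plays the role that the squared projection distance plays in [10, 11]. A multiplicative approximation is enough, and is much cheaper than local training. For quadratics, estimating such a quantity from a few matrix–vector products is classical [13].

The strategy $\pi_{\rm probe}$ treats the candidate set as follows.

1. **Flip a Coin.** With probability $1/2$, activate $m$ random candidates and skip the remaining steps.
2. **Estimate the Envelopes.** Each candidate runs $q-1$ steps of the accelerated gradient method [14, 15] on $G_k(\cdot\,;w_r)$, starting at $w_r$ with step size $1/(2\tau+2)$. It reports the final value $\widehat M_k$.
3. **Select the Largest Estimates.** Activate the $m$ candidates with the largest $\widehat M_k$.

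This is a $q$-probe strategy, and each candidate uploads one scalar. For $q=1$ it is an even mixture of $\pi_{\rm rand}$ and $\pi_{\rm pow}$.

**Theorem 4.1 (Optimal Competitive Ratio).** *On every instance, with $C=288\beta^2$,*
$$
R(\pi_{\rm probe})\le2C\min\Big\{1+\frac{8\tau}{q^2},\ \frac dm\Big\}R^*
\quad\text{and}\quad R(\pi_{\rm probe})\le2C\,R(\pi_{\rm rand}).
$$

The proof is in Appendix E.

**Cost of Instance Optimality.** For $K\ge d^3$, Theorems 3.3 and 4.1 show that the best competitive ratio of a $q$-probe strategy is $\Theta(\min\{1+\tau/q^2,\ d/m\})$. At $q=\lceil\sqrt\tau\rceil$ it is constant. Probing then costs at most $d\lceil\sqrt\tau\rceil$ evaluations per round, compared with $m\tau$ for training.

## 5 Concluding Remarks

The current loss identifies the clients that make the most progress in one step. Identifying those that make the most progress in $\tau$ steps takes on the order of $\sqrt\tau$ gradient evaluations, and relying on the loss alone can be polynomially worse than selecting at random.

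Our lower bounds hold in any problem class that contains our examples, but they concern FedAvg with plain averaging. Our upper bounds assume a common minimizer and exact gradients. We have not optimized constants, so the results describe scaling and do not predict the experiments in [2]. It remains open whether $\beta^2$ can be removed for general objectives, and what the instance-optimal strategy is when $\Gamma>0$.

## A Preliminaries for the Proofs

Translate so that $w^*=0$, and replace $F_k$ by $\eta F_k$. Then $\eta=1$ and each $F_k$ is 1-smooth. Write
$$a_k(w)=\|w\|^2-\|T_k(w)\|^2 .$$
We use the standard inequalities for smooth convex functions [14, Section 2.1]. With $g=\nabla F_k(u)$, they give
$$
F_k(u-g)\le F_k(u)-\tfrac12\|g\|^2,\qquad \|g\|^2\le2F_k(u),\qquad \langle g,u\rangle\ge F_k(u)+\tfrac12\|g\|^2. \tag{1}
$$

**Lemma A.1 (Local progress).** *For all $k,w,v$:*

*(i) $\beta\le1+\ln\tau$, and $\beta=1$ for quadratic instances.*

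*(ii) $F_k(w)\le M_k(w)\le\min\{2\tau F_k(w),\ \|w\|^2,\ 2\beta a_k(w)\}$.*

*(iii) $\|T_k(w)-v\|^2\le\|w-v\|^2+\frac18a_k(w)+9\beta M_k(v)$.*

*Proof.* Let $u_0=w,\dots,u_\tau=T_k(w)$ be the local iterates, with gradients $g_i$. By (1),
$$\|u_i\|^2-\|u_{i+1}\|^2\ge2F_k(u_i)\ge\sum_{j=i}^{\tau-1}\|g_j\|^2,$$
and $F_k(u_i)$ is nonincreasing. Summing over $i$ gives
$$
a_k(w)\ge2\tau F_k(u_\tau),\qquad a_k(w)\ge\sum_{j<\tau}(j+1)\|g_j\|^2. \tag{2}
$$

(i) By Cauchy–Schwarz and (2), $\|\sum_jg_j\|^2\le a_k(w)\sum_{j<\tau}\frac1{j+1}\le(1+\ln\tau)a_k(w)$. For a quadratic, $T_k$ is a symmetric matrix with eigenvalues $t\in[0,1]$, and $(1-t)^2\le1-t^2$.

(ii) The upper bounds follow by taking $u=w$, $u=0$ and $u=u_\tau$ in the definition of $M_k$. The last choice uses (2) and gives $(1+\beta)a_k(w)$. For the lower bound, smoothness and (1) give, for every $u$,
$$
F_k(w)\le F_k(u)+\tfrac12\|\nabla F_k(u)\|^2+\|w-u\|^2\le2F_k(u)+\|w-u\|^2\le G_k(u;w).
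$$

(iii) Let $u$ attain $M_k(v)$. By convexity and (1),
$$
0\le F_k(u_{i+1})\le F_k(u)+\langle g_i,u_i-u\rangle-\tfrac12\|g_i\|^2
=F_k(u)+\tfrac12\big(\|u_i-u\|^2-\|u_{i+1}-u\|^2\big).
$$
Hence $\|u_\tau-u\|^2-\|w-u\|^2\le2\tau F_k(u)\le M_k(v)$. Since also $\|u-v\|^2\le M_k(v)$,
$$
\begin{aligned}
\|u_\tau-v\|^2-\|w-v\|^2&=\|u_\tau-u\|^2-\|w-u\|^2+2\langle u_\tau-w,u-v\rangle\\
&\le M_k(v)+2\sqrt{\beta a_k(w)M_k(v)} .
\end{aligned}
$$
The last term is at most $\frac18a_k(w)+8\beta M_k(v)$. ∎

For a strategy without memory, define
$$
P_\pi(w)=\mathbb E\Big[\frac1m\sum_{k\in\mathcal S_r}M_k(w)\ \Big|\ w_r=w\Big],\qquad
\lambda_\pi=\inf_{w\ne0}\frac{P_\pi(w)}{\|w\|^2}\in(0,1].
$$
Let $\pi_{\rm env}$ select the $m$ candidates with the largest $M_k(w_r)$.

**Lemma A.2 (Envelopes determine round complexity).** *Every strategy without memory has $R(\pi)\le4\beta/\lambda_\pi$. Moreover,*
$$
R^*\ge\frac1{72\beta\lambda_{\rm env}},\qquad R(\pi_{\rm rand})\ge\frac1{72\beta\lambda_{\rm rand}} .
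$$

*Proof.* Jensen's inequality gives
$$
\|w_{r+1}\|^2\le\|w_r\|^2-\frac1m\sum_{k\in\mathcal S_r}a_k(w_r). \tag{3}
$$
By Lemma A.1(ii), $\mathbb E\|w_r\|^2$ contracts by $1-\lambda_\pi/(2\beta)$ per round. So $R(\pi)\le\lceil2\beta\ln4/\lambda_\pi\rceil\le4\beta/\lambda_\pi$.

Now run any strategy from $w_0=v\ne0$ for $R=R(\pi)$ rounds. Average Lemma A.1(iii) over each active set, apply Jensen's inequality, and telescope using (3):
$$
\|w_R-v\|^2\le\tfrac18\|v\|^2+9\beta\sum_{r<R}\frac1m\sum_{k\in\mathcal S_r}M_k(v).
$$
The envelopes here are evaluated at the fixed point $v$. However $\mathcal S_r\subset\mathcal A_r$ is chosen, each average therefore has expectation at most $P_{\rm env}(v)$. Under $\pi_{\rm rand}$ its expectation equals $P_{\rm rand}(v)$.

Since $\mathbb E\|w_R\|^2\le\|v\|^2/4$, Minkowski's inequality gives $\mathbb E\|w_R-v\|^2\ge\|v\|^2/4$. Thus $72\beta R\,P_{\rm env}(v)\ge\|v\|^2$, and the same holds with $P_{\rm rand}$ under random selection. Optimize over $v$. ∎

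**Lemma A.3 (Useful clients).** *Suppose $j\geq1$ clients satisfy $\|T_k(w)\|^2\le(1-\xi)\|w\|^2$ for all $w$, where $\xi\in(0,1]$. Then $R(\pi_{\rm rand})\le3K/(\xi j)$. Any strategy that activates as many of them as possible has*
$$R\le\frac{6}{\xi\min\{1,\ dj/(mK)\}} .$$

*Proof.* Suppose these clients form a conditional expected fraction at least $f$ of each active set. Then (3) gives $R\le\lceil\ln4/(\xi f)\rceil\le3/(\xi f)$. Random selection has $f=j/K$.

The number $X$ of such candidates has mean $\nu=dj/K$ and variance at most $\nu$. It suffices to show that $\mathbb E\min\{X,m\}\ge\frac12\min\{\nu,m\}$.

If $\nu<1$, then $\Pr(X\ge1)\ge\nu^2/\mathbb EX^2\ge\nu/2$. If $\nu\ge1$, use $\min\{X,m\}\ge\min\{1,m/\nu\}\min\{X,\nu\}$ together with
$$\mathbb E\min\{X,\nu\}=\nu-\tfrac12\mathbb E|X-\nu|\ge\nu-\tfrac12\sqrt\nu\ge\nu/2 .\qquad∎$$

**The Chain Construction.** Our examples give each client a private copy of Nesterov's chain [14]. The far end of the chain determines whether the client is useful.

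Let $q^2\le\tau$, and set
$$\varepsilon^2=q/\tau,\qquad \gamma=q^2/\tau,\qquad 0<\mu\le1/(16\tau^2).$$
Fix orthonormal vectors $e$ and $v_{k,i}$ for $k\le K$ and $i\le q$, and extend them to an orthonormal basis. Write
$$x=\langle e,w\rangle,\qquad z=w-xe,\qquad y_{k,i}=\langle v_{k,i},w\rangle,\qquad y_{k,0}=\varepsilon x .$$
For a type $b_k\in\{0,1\}$, define
$$
Q_k(w)=\sum_{i=1}^q(y_{k,i-1}-y_{k,i})^2+b_k\,y_{k,q}^2+\|z\|^2-\sum_{i=1}^qy_{k,i}^2,\qquad
F_k=\frac{Q_k}{64}+\frac\mu2\|w\|^2. \tag{4}
$$
Client $k$ is a *decoy* if $b_k=0$ and *useful* if $b_k=1$. Since $0\le Q_k\le4\|w\|^2$, the Hessian $H_k$ lies between $\mu I$ and $\frac3{16}I$. We take $L=1/4$, so that $\eta=1=1/(4L)$.

**Lemma A.4 (Decoys make little progress).**

*(i) A useful client satisfies $\|T_k(w)\|^2\le(1-\frac1{49})\|w\|^2$.*

*(ii) Start at $w_0=e$, and use any step sizes in $(0,4]$ and any active sets. Let $f_r$ be the useful fraction of $\mathcal S_r$. Then $x_r=\langle e,w_r\rangle$ satisfies*
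$$0<x_r\le1,\qquad x_{r+1}\ge(1-10\gamma-f_r)\,x_r .$$

*Part (ii) remains true if the decoys' forms $Q_k$ are multiplied by factors in $(0,1]$. It also remains true if the useful clients are replaced by quadratics with diagonal Hessians between $\mu I$ and $\frac3{16}I$.*

*Proof.* (i) Put $y_{k,q+1}=0$ and $E=\sum_{i=1}^{q+1}(y_{k,i-1}-y_{k,i})^2$. Cauchy–Schwarz gives $y_{k,i}^2\le(q+1-i)E$. Therefore $x^2\le2\tau E$ and $\sum_{i\ge1}y_{k,i}^2\le q^2E\le\tau E$. It follows that $Q_k\ge\|w\|^2/(3\tau)$ and $H_k\succeq I/(96\tau)$. Hence $\|T_k\|^2\le\exp(-1/48)\le48/49$.

(ii) In the chosen basis, the off-diagonal entries of $H_k$ are nonpositive. Each local step is thus an entrywise nonnegative contraction with positive diagonal. All iterates are entrywise nonnegative, $0<x_r\le1$, and
$$x_{r+1}\ge\frac{x_r}m\sum_{k\in\mathcal S_r}\langle e,T_ke\rangle .$$
It remains to show that $\langle e,T_ke\rangle\ge1-10\gamma$ for a decoy. For each eigenvalue $h$ of $H_k$,
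$$
1-\prod_{i<\tau}(1-\eta_ih)\le\min\{1,4\tau h\}\le\frac{5\tau h}{1+\tau h}.
$$
Since $M_k(e)=\langle e,\tau H_k(I+\tau H_k)^{-1}e\rangle$, we get $1-\langle e,T_ke\rangle\le5M_k(e)$.

A decoy has $Q_k(u)=0$ at $u=e+\varepsilon\sum_iv_{k,i}$, and $\|u-e\|^2=\gamma$. Hence $M_k(e)\le\gamma+\tau\mu(1+\gamma)\le2\gamma$. The stated modifications affect none of these steps. ∎

## B Proof of Theorem 3.1

By Lemma A.2, it is enough to prove that, at every $w$,
$$
P_{\rm env}\le\frac dmP_{\rm rand},\qquad P_{\rm env}\le2\tau P_{\rm pow},\qquad P_{\rm rand}\le3\Lambda P_{\rm pow}. \tag{5}
$$
The first inequality holds because the sum of the $m$ largest envelopes is at most the sum of all $d$. The second follows from $F_k\le M_k\le2\tau F_k$, since $\pi_{\rm pow}$ maximizes the sum of the losses.

For the third, break ties by a random order independent of the candidate set, and condition on that order. Let $\ell(t)$ and $M(t)$ be the loss and envelope of the client with the $\lceil tK\rceil$-th smallest loss. Then
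$$P_{\rm rand}=\int_0^1M,\qquad P_{\rm pow}=\int_0^1\Phi'M .$$

For $t>s$, convexity gives $\Phi'(t)\ge\Phi(s)/s=1/\Lambda$. Hence $\int_s^1M\le\Lambda P_{\rm pow}$.

Also, $P_{\rm pow}\ge(1-\Phi(s))\ell(s)\ge\ell(s)/2$. Hence
$$\int_0^sM\le2\tau s\,\ell(s)\le2\Lambda P_{\rm pow}.$$
Adding the two integrals proves (5). ∎

## C Proof of Theorem 3.2

The stated sufficient conditions for $sK\ge2$ follow from $\Phi((d-m)/K)=0$ and $s\ge1/(2\tau)$.

**Part (a).** Use (4) with $q=1$, so that $\varepsilon^2=\gamma=1/\tau$. Put $V(w)=\varepsilon^2x^2+\|z\|^2$. A decoy has $Q_k=V-2\varepsilon xy_{k,1}$, and therefore
$$
\sum_{k\text{ decoy}}(Q_k-V)^2\le4\varepsilon^2x^2\|z\|^2\le V^2. \tag{6}
$$
Let $j=\lfloor sK\rfloor-1$, which is at least $sK/3$. Give $j$ useful clients the form $V/4$ in place of $Q_k$, and make the other clients decoys.

For $w\ne0$, (6) shows that at most one decoy has $Q_k\le V/4$. The useful clients are thus always among the $j+1$ lowest losses. Under $\pi_{\rm pow}$, their conditional expected fraction of the active set is at most
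$$\Phi((j+1)/K)\le\Phi(s)=1/(2\tau).$$
Lemma A.4(ii) gives $\mathbb Ex_r\ge(1-11/\tau)_+^r$ for every schedule in $(0,1/L]$. Since $\mathbb E\|w_r\|^2\ge(\mathbb Ex_r)^2$, this proves the last claim of (a), and also $R(\pi_{\rm pow})\ge\tau/22$.

A useful client has Hessian at least $I/(128\tau)$, so Lemma A.3 applies with $\xi=1/65$. It gives
$$
R(\pi_{\rm rand})\le\frac{585}s,\qquad R^*\le\frac{1170}{\min\{1,\ sd/m\}} .
$$
Both ratios follow from $\Lambda=2\tau s$.

**Part (b).** Choose $\delta\in(0,1/(2d))$ such that
$$\frac dm\cdot\frac{1-d\delta}{1+3\delta}>\rho .$$
Let $h=\lceil\delta K\rceil$. Since $\Phi$ has slope at most $d/m$, we have $1-s\ge m/(2d)>\delta$. So the instance in (a) has at least $h$ decoys.

Call $h$ of them *heavy* and leave them unchanged. Multiply the forms of all other clients, including the useful ones, by $\delta^2$. Keep the common term $\frac\mu2\|w\|^2$, and decrease $\mu$ so that $32\mu\tau\le\delta^2$.

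The useful clients still lie among the $j+1$ lowest losses. The argument of (a), now with $\xi=\delta^2/65$, gives $R(\pi_{\rm pow})\ge c\delta^2\Lambda R(\pi_{\rm rand})$.

It remains to bound the skew. Fix $w,w'\ne0$. By (6), at least $h-3$ heavy clients have $Q_k(w)\ge V(w)/2$. Every non-heavy form is at most $2\delta^2V(w)<V(w)/2$. Each of those heavy clients is therefore active whenever it is the only heavy candidate, which has probability at least $\frac dK(1-\frac{dh}K)$.

By (6) and Cauchy–Schwarz, the forms of any $n$ heavy clients sum at $w'$ to within $\sqrt n\,V(w')$ of $nV(w')$. Using also $\|w'\|^2\le\tau V(w')$, we obtain, for large $K$,
$$
\bar\rho\ \ge\ \frac dm\Big(1-\frac{dh}K\Big)\frac{(h-3-\sqrt h)/K}{(h+\sqrt h)/K+3\delta^2}.
$$
The right side does not depend on $\tau$, and tends to $\frac dm\cdot\frac{1-d\delta}{1+3\delta}>\rho$ as $K\to\infty$.

**Part (c).** Work in one dimension. Give $j=\lceil Km/d\rceil\le2Km/d$ clients the objective $w^2/8$. Give the others $\mu w^2/2$, with $\mu=m/(8d\tau)$.

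Power-of-Choice activates as many of the first kind as possible, so $R(\pi_{\rm pow})=O(1)$ by Lemma A.3. Under random selection from $w_0=1$,
$$\mathbb Ew_r\ge(1-j/K-\tau\mu)_+^r\ge1-3rm/d .$$
Hence $R(\pi_{\rm rand})\ge d/(6m)$. ∎

## D Proof of Theorem 3.3

If $q^2>\tau$, the claim follows from $R(\pi)\ge R^*$. Assume $q^2\le\tau$, and put
$$
\alpha=\frac md,\qquad j=\lceil\alpha K\rceil\le2\alpha K,\qquad N=\Big\lfloor\frac1{4(10\gamma+5\alpha)}\Big\rfloor\le\frac d{20m}.
$$
We construct a regular instance with $R^*\le300$ and $R(\pi)>N$. This suffices, because $N+1\ge\frac1{60}\min\{\tau/q^2,\ d/m\}$.

Work in $\mathbb Re\oplus(\mathbb R^D)^K$. Independently for each $k$, draw a uniformly random orthonormal frame $v_{k,1},\dots,v_{k,q}$ in the $k$-th copy of $\mathbb R^D$. Independently of the frames, let a uniformly random set of $j$ clients be useful.

To hide the chains from arbitrary queries, we flatten them near zero, following Woodworth and Srebro [16]. Our flat regions are cones, so the queries need not be bounded.

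**Step 1: Flattening.** Every square in $Q_k$ other than $\|z\|^2$ has the form $\langle a,w\rangle^2$ with $\|a\|\le2$. For a small $\delta>0$, replace each one by
$$
S_a(w)=\big(|\langle a,w\rangle|-\delta\|w\|\big)_+^2 .
$$
Call the resulting objectives $\widetilde F_k$ and their local maps $\widetilde T_k$.

Where $|\langle a,w\rangle|\le\delta\|w\|$, both $S_a$ and its gradient vanish. Elsewhere, write $\hat w=w/\|w\|$, $t=|\langle a,w\rangle|-\delta\|w\|$ and $g=\operatorname{sign}(\langle a,w\rangle)\,a-\delta\hat w$. Then
$$
\nabla S_a=2tg,\qquad
\nabla^2S_a=2gg^\top-\frac{2\delta t}{\|w\|}(I-\hat w\hat w^\top)=2aa^\top+O(\delta)
$$
in operator norm. The gradient is continuous and Lipschitz, and everywhere
$$\|\nabla S_a(w)-2\langle a,w\rangle a\|=O(\delta)\|w\| .$$

Up to an error $O(q\delta)$, the Hessian of the modified $Q_k$ is almost everywhere that of $Q_k$ with some of these squares deleted. Every such quadratic form lies between $0$ and $5\|w\|^2$, because $\sum_{i\ge1}y_{k,i}^2\le\|z\|^2$. For small $\delta$, the function $\widetilde F_k$ is therefore $\mu/2$-strongly convex and $1/4$-smooth. Its minimum is $0$, at the origin.

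Comparing local steps one at a time gives
$$
\|\widetilde T_k(w)-T_k(w)\|\le\zeta\|w\|,\qquad\zeta=O(\tau q\delta), \tag{7}
$$
uniformly in $D$, the frames and the types. Fix $\delta$ small enough that the following also hold.

- The instance is regular. This is possible because the quadratic instance has $\beta=1$ and $a_k(w)\ge\mu\|w\|^2$.
- Useful clients satisfy $\|\widetilde T_k(w)\|^2\le(1-\frac1{50})\|w\|^2$. This is possible by Lemma A.4(i).
- $N\zeta\le1/16$.

Lemma A.3 now gives $R^*\le300$ for every outcome of the random choices.

**Step 2: Probes do not reveal a new candidate's type.** Call a client *new* in the first round in which it is a candidate. Consider a *simulated run* of $\pi$ on the flattened instance from $w_0=e$. It differs from the real run only in the answers to probes of new clients.

The $i$-th probe of a new client $k$ is answered using $\widetilde F_k$ with two kinds of terms deleted: the term multiplied by $b_k$, and all flattened squares involving some $y_{k,l}$ with $l>i$. This answer depends on $v_{k,1},\dots,v_{k,i}$ but not on $b_k$ or the rest of the frame. It equals the true answer if the query $u$ satisfies
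$$
|\langle v_{k,l},u\rangle|\le\tfrac\delta2\|u\|\qquad\text{for all }i\le l\le q, \tag{8}
$$
because every deleted term then has zero value and zero gradient.

The objectives of other clients do not involve the frame of $k$. In the simulated run, the query $u$ therefore depends on that frame only through $v_{k,1},\dots,v_{k,i-1}$. Condition on these vectors and on all randomness outside this frame. Each $v_{k,l}$ with $l\ge i$ is then uniform on the unit sphere of a subspace of dimension at least $D-q$, so
$$\mathbb E\langle v_{k,l},u\rangle^2\le\frac{\|u\|^2}{D-q}.$$

By Markov's inequality and a union bound over $k,i,l$, condition (8) ever fails with probability at most $4Kq^2/(\delta^2(D-q))$. Choose $D$ so that this is at most $1/16$. Outside this event, the real and simulated runs coincide.

**Step 3: Few useful clients are selected.** Consider a round $r<N$ of the simulated run. Condition on the frames, the candidate sets, the strategy's randomness, and the types of all candidates from earlier rounds. These determine $\mathcal S_r$.

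At most $dN\le K/2$ types have been fixed. Each new member of $\mathcal S_r$ is thus useful with conditional probability at most $2j/K\le4\alpha$.

The types are independent of the candidate sets. Unconditionally, the expected number of useful candidates in round $r$ that are not new is therefore at most
$$\frac{d^2N}K\cdot\frac jK\le\alpha,$$
where we used $K\ge d^3$. Hence the useful fraction of $\mathcal S_r$ satisfies $\mathbb Ef_r\le5\alpha$.

**Step 4: Conclusion.** Apply the active sets of the simulated run to the quadratic instance (4). By Lemma A.4(ii), the resulting iterates satisfy
$$
\mathbb Ex_N\ge1-N(10\gamma+5\alpha)\ge\tfrac34 .
$$
By (7), and because each $T_k$ is a linear contraction, the simulated iterate is within $N\zeta\le1/16$ of the quadratic one. All iterates have norm at most 1. For the real run, Step 2 therefore gives
$$
\mathbb E\langle e,w_N\rangle\ge\tfrac34-\tfrac1{16}-\tfrac2{16}>\tfrac12 .
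$$

Some fixed choice of frames and types thus has $\mathbb E\|w_N\|^2>1/4$. Since $\|w_r\|$ is nonincreasing, $R(\pi)>N$ on that instance. ∎

## E Proof of Theorem 4.1

We use the following result [15, Theorem 4.4]. Let $G$ be convex and $L_G$-smooth with minimizer $u^*$. Then $i\ge1$ accelerated steps from $u_0$, with step size $1/L_G$, use $i$ gradients and give
$$
G(u_i)-G(u^*)\le\frac{2L_G\|u_0-u^*\|^2}{(i+1)^2}.
$$
For $i=0$ the same inequality follows from smoothness.

Apply this to $G_k(\cdot\,;w)$ with $L_G=2\tau+2\le4\tau$, $u_0=w$ and $i=q-1$. Since $\|w-u^*\|^2\le M_k(w)$,
$$
M_k(w)\le\widehat M_k\le B\,M_k(w),\qquad B=1+\frac{8\tau}{q^2}.
$$
The $m$ largest estimates therefore have total envelope at least $1/B$ times the largest possible total. Including the coin flip,
$$
P_{\rm probe}\ge\tfrac12P_{\rm rand}+\frac1{2B}P_{\rm env}.
$$
With the first inequality in (5), this gives
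$$
\lambda_{\rm probe}\ge\tfrac12\lambda_{\rm rand},\qquad
\lambda_{\rm probe}\ge\frac{\lambda_{\rm env}}{2\min\{B,\ d/m\}} .
$$
Both claims now follow from Lemma A.2. ∎
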